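\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[nohead,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uA}{u_{\theta_{\mathcal{A}}}}

\title{An Elementary Convergence Analysis of Neural Networks\\
for Current Density Impedance Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conductivity of a body can be recovered from the magnitude of one interior current density by
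solving a weighted least-gradient problem. Jin, Li and Lu discretized this problem by neural networks
and bounded the generalization error. We give a short, self-contained proof of their theorem. For the
approximation error, we emulate a linear finite element function with copies of one six-neuron gate.
For the statistical error, we apply a one-sided exponential moment bound on one parameter grid. No
approximation theorem for neural networks and no empirical process theory is needed. The proof covers
the same activation functions and network classes, and requires fewer training points.
\end{abstract}

\section{Introduction}
Current density impedance imaging (CDII) seeks the conductivity $\sigma$ of a body from interior data
obtained by magnetic resonance. The body occupies a bounded Lipschitz domain $\Omega\subset\R^d$,
$d=2,3$, in which a boundary voltage $g$ generates a potential $u$ with
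\begin{equation*}
 -\nabla\cdot(\sigma\nabla u)=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation*}
The datum is $a=\sigma|\nabla u|$. Nachman, Tamasan and Timonov \cite{NTT} showed that, under suitable
conditions, $u$ is the minimizer of $\int_\Omega a|\nabla u|\,\d x$ with boundary value $g$, so that
$a$ determines $u$ and then $\sigma=a/|\nabla u|$.

Jin, Li and Lu \cite{JLL} applied the deep Ritz method \cite{EYu} to a penalized form of this problem.
Their main result \cite[Theorem 3.2]{JLL} prescribes a network class and numbers of training points
for which the generalization error is of order $\epsilon$. Its proof, which builds on \cite{JLLWY}, has
two substantial parts. The approximation error is taken from a theorem of G\"uhring and Raslan
\cite{GR}, which rests on approximate partitions of unity, averaged Taylor polynomials and networks
for multiplication. The statistical error passes through symmetrization, a multiplier inequality for
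Rademacher complexity, Dudley's entropy integral and a four-step Lipschitz estimate. The same tools
underlie the treatment of the deep Ritz method with $\tanh$ networks in the recent review \cite{JWYZ},
and we know of no other proof of the theorem.

In this work we replace both parts by direct arguments. First, a linear finite element function on a
uniform mesh can be built from affine functions by linear combinations and one further operation:
setting a function to zero on one side of a hyperplane on which it vanishes. A difference quotient
performs this operation with a small $W^{1,1}$ error. Second, the integrands of the loss are
nonnegative, and only an underestimate by the empirical loss is harmful. The corresponding
one-sided inequality leaves so much room that crude Lipschitz bounds and a crude parameter count
suffice. The only theorems quoted are the Sobolev extension and trace theorems, both of which are also
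used in \cite{JLL}.

Several ingredients have precedents. Linear finite elements were written as ReLU networks in
\cite{HLXZ,DHP}, and their expansion in minima of coordinates is familiar from the Lov\'asz extension
\cite{Lovasz}. Finite differences of the activation function are a classical device
\cite{Pinkus,SiegelXu}. The work closest to our gate is that of Zhang, Lu and Zhao \cite{ZLZ}, who
approximate ReLU uniformly by viewing it as the product of the identity and a step; see \cite{YangHe}
for powers of ReLU in Sobolev norms. Here we need gradient estimates and explicit weights for an
activation function that is merely $C^{1,1}$. We sharpen a step by iterating a map with two
superattracting fixed points, as in McWeeny's purification \cite{McWeeny}. Constant-depth constructions
that count all parameters, and not only the nonzero ones, are given in \cite{LWWZ} for smooth
activation functions and the $L^2$ and $L^\infty$ norms. The moment bound for nonnegative variables is the one
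used by Maurer \cite{Maurer}, and asymmetric error decompositions are standard in regression
\cite[Section 2.2]{JWYZ}.

Section \ref{sec:alg} recalls the method and the hypotheses. Section \ref{sec:conv} contains the whole
proof and ends with the main result, Theorem \ref{thm:main}.

\section{Reconstruction algorithm}\label{sec:alg}

\subsection{Variational formulation}
As in \cite{JLL}, we take $\Omega\subset Q:=(0,1)^d$. Let $a\in C(\overline\Omega)$ with
$0\le a\le\alpha_1$, let $g\in L^1(\partial\Omega)$, and fix a penalty parameter $\gamma\ge1$. The loss is
\begin{equation*}
 \cL(u)=\int_\Omega a|Du|+\gamma\int_{\partial\Omega}a|u-g|\,\d s,\qquad u\in BV(\Omega),
\end{equation*}
where $|Du|=|\nabla u|\,\d x$ for $u\in W^{1,1}(\Omega)$. Since $\Omega$ is a bounded Lipschitz domain,
the trace operator $W^{1,1}(\Omega)\to L^1(\partial\Omega)$ is bounded \cite[Section 4.3]{EG}, and there
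is a bounded extension operator $W^{2,1}(\Omega)\to W^{2,1}(\R^d)$ \cite[Chapter VI, Theorem 5]{Stein}.

\subsection{Discretization via neural networks}
A network of depth $L$ with activation function $\rho$ and parameters
$\theta=(W^{(k)},b^{(k)})_{k=1}^L$ is the scalar function $u_\theta=\zeta^{(L)}$, where
\begin{equation}\label{eqn:net}
 \zeta^{(1)}=W^{(1)}x+b^{(1)},\qquad \zeta^{(k+1)}=W^{(k+1)}\rho(\zeta^{(k)})+b^{(k+1)} .
\end{equation}
The components of $\rho(\zeta^{(k)})$, $k<L$, are the neurons of the $k$th hidden layer. The class
$\cN=\cN(L,N_\theta,R)$ consists of the fully connected networks of depth $L$ with at most $N_\theta$
parameters in total, all in $[-R,R]$. Given independent uniform samples $X_i\in\Omega$ and
$Y_j\in\partial\Omega$, the empirical loss is
\begin{equation*}
 \widehat\cL(u)=\frac{|\Omega|}{n_1}\sum_{i=1}^{n_1}a(X_i)|\nabla u(X_i)|
 +\gamma\frac{|\partial\Omega|}{n_2}\sum_{j=1}^{n_2}a(Y_j)|u(Y_j)-g(Y_j)| .
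\end{equation*}
A possibly randomized optimizer $\mathcal A$ returns $\uA\in\cN$, with optimization error
$\cE_{opt}=\E[\widehat\cL(\uA)-\inf_{\cN}\widehat\cL]$. Let $H$ be the indicator function of $(0,\infty)$.

\begin{assumption}\label{ass}
The loss $\cL$ has a minimizer $u^*\in W^{2,1}(\Omega)$. The activation function $\rho$ has a bounded
Lipschitz derivative, and there are $A<B$ and $C,D>0$ such that
\begin{equation}\label{eqn:tail}
 |\rho(t)-A-(B-A)H(t)|\le C(1+|t|)^{-D},\qquad t\in\R .
\end{equation}
\end{assumption}

The conditions on $\rho$ hold for every exponential or polynomial PU-admissible function in the sense of
\cite[Definition 3.1]{JLL}. Indeed, that definition requires $\rho$ and $\rho'$ to be bounded and
Lipschitz. This excludes its case $\tau=1$, in which $\rho'$ has a nonzero limit, and for $\tau=0$ its
conditions (iv1) and (iv2) give \eqref{eqn:tail}.

\section{Convergence analysis}\label{sec:conv}
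Assumption \ref{ass} holds throughout. The constants $C$, and those in $O(\cdot)$, depend only on
$\Omega$, $\rho$, $L$, $\alpha_1$, $\|g\|_{L^1(\partial\Omega)}$ and $\|u^*\|_{W^{2,1}(\Omega)}$. For
$\eta\in(0,\frac12]$, we define the one-sided statistical error
\begin{equation*}
 \cE_{stat}=\E\sup_{u\in\cN}\big[(1-\eta)\cL(u)-\widehat\cL(u)\big].
\end{equation*}

\begin{lemma}\label{lem:decom}
For every fixed $\bar u\in\cN$,
\begin{equation*}
 \E\cL(\uA)-\cL(u^*)\le C\gamma\big(\|\bar u-u^*\|_{W^{1,1}(\Omega)}+\eta\big)+2\cE_{stat}+2\cE_{opt}.
\end{equation*}
\end{lemma}
\begin{proof}
Since $\E\widehat\cL(\bar u)=\cL(\bar u)$, we have
$(1-\eta)\E\cL(\uA)\le\E\widehat\cL(\uA)+\cE_{stat}\le\cL(\bar u)+\cE_{opt}+\cE_{stat}$. Hence
\begin{equation*}
 0\le(1-\eta)\big[\E\cL(\uA)-\cL(u^*)\big]\le\big[\cL(\bar u)-\cL(u^*)\big]+\eta\cL(u^*)+\cE_{stat}+\cE_{opt}.
\end{equation*}
The triangle inequality and the trace theorem give
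$\cL(\bar u)-\cL(u^*)\le C\gamma\|\bar u-u^*\|_{W^{1,1}(\Omega)}$, and $\cL(u^*)\le\cL(0)\le C\gamma$.
\end{proof}

\subsection{Approximation error}
We extend $u^*$ to an element of $W^{2,1}(\R^d)$ and approximate it by translates of the function
\begin{equation*}
 m(y)=\max(0,\min(y_1,\dots,y_d)).
\end{equation*}

\begin{lemma}\label{lem:fem}
Let $N\ge1$ be an integer, $h=1/N$ and $Z=h\mathbb Z^d\cap[-1,2]^d$. There is a function
$v=\sum_{z\in Z}c_z\,m(\cdot-z)$ with $\|u^*-v\|_{W^{1,1}(Q)}\le Ch$ and $\sum_z|c_z|\le CN^{d+1}$.
\end{lemma}
\begin{proof}
Let $w$ be the mollification of $u^*$ at scale $h$, so that $\|u^*-w\|_{W^{1,1}(\R^d)}\le Ch$. The
hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_j\in h\mathbb Z$ cut $Q$ into the congruent simplices of the
Kuhn triangulation. Let $v$ be the piecewise linear interpolant of $w$. On a simplex $T$ with
$h$-neighborhood $T_h$, Taylor's formula gives
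\begin{equation*}
 \|w-v\|_{W^{1,1}(T)}\le Ch^{d+1}\|\nabla^2w\|_{L^\infty(T)}\le Ch\|\nabla^2u^*\|_{L^1(T_h)} .
\end{equation*}
The sets $T_h$ have bounded overlap, and the error bound follows. Likewise
$\sum_{z\in Z}|w(z)|\le CN^d\|u^*\|_{L^1(\R^d)}$.

Each $m(\cdot-z)$ is affine on each simplex, since the order of $0,x_1-z_1,\dots,x_d-z_d$ is fixed there.
Let $\mathbf 1=(1,\dots,1)$. At a node $x$, the function $N[m(x-z+h\mathbf 1)-m(x-z)]$ equals $1$ if
$x_i\ge z_i$ for all $i$, and $0$ otherwise. Taking one difference in each $z_i$ yields the nodal basis
function at $z$ as a sum of $2^{d+1}$ translates of $m$ with coefficients $\pm N$. Multiplying by $w(z)$
and summing over the nodes in $\overline Q$ gives the required expansion.
\end{proof}

The next lemma extracts all that the construction needs from $\rho$.

\begin{lemma}\label{lem:step}
There is an affine combination $P$ of three functions of the form $\rho(\lambda t+b)$ with
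$P(0)=P'(0)=P'(1)=0$ and $P(1)=1$. Set $S_1=(\rho-A)/(B-A)$ and $S_{k+1}=P\circ S_k$, and let $q\ge2$ be
an integer with $2^{q-2}D\ge3$. Then
\begin{equation}\label{eqn:step}
 |S_k(t)-H(t)|+|S_k'(t)|\le C(1+|t|)^{-3},\qquad q\le k\le L .
\end{equation}
\end{lemma}
\begin{proof}
The function $\beta(t)=\rho(t+1)-2\rho(t)+\rho(t-1)$ tends to zero at $\pm\infty$. It takes both signs,
for otherwise the bounded sequence $(\rho(n))_{n\in\mathbb Z}$ would be convex or concave, hence
constant, contrary to $A<B$. So $\beta$ attains a minimum and a larger maximum, and affine changes of its
argument and its value give $P$. Since $P'$ is bounded and Lipschitz, each $S_k'$ is bounded, and
\begin{equation*}
 |S_{k+1}-H|\le C|S_k-H|^2,\qquad |S_{k+1}'|=|P'(S_k)S_k'|\le C|S_k-H| .
\end{equation*}
Thus the exponent in \eqref{eqn:tail} doubles at each step, and \eqref{eqn:step} follows.
\end{proof}

By the mean value theorem, $P'(\xi)=1$ for some $\xi\in(0,1)$. For $\delta\in(0,1]$, we define the gate
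\begin{equation*}
 G(t,s)=\delta^{-1}\big[P(\xi s+\delta t)-P(\xi s)\big].
\end{equation*}
It nearly transmits $t$ when $s=1$ and nearly blocks it when $s=0$. We write $\tilde f\approx f$ if
\begin{equation*}
 \|\tilde f-f\|_{L^\infty(Q)}+\|\nabla(\tilde f-f)\|_{L^1(Q)}\le C\delta .
\end{equation*}

\begin{lemma}\label{lem:gate}
Let $\|f\|_{W^{1,\infty}(Q)}\le C$, $\tilde f\in C^1(\overline Q)$ and $\tilde f\approx f$. Then
$G(\tilde f,1)\approx f$. If moreover $|f|\le|\ell|$ on $Q$ for an affine function $\ell$ with
$1\le|\nabla\ell|\le2$, then
\begin{equation*}
 G\big(\tilde f,S_k(\ell/\delta)\big)\approx H(\ell)f,\qquad q\le k\le L .
\end{equation*}
\end{lemma}
\begin{proof}
For $\chi\in\{0,1\}$ we have $P'(\xi\chi)=\chi$. As $P'$ is bounded and Lipschitz,
\begin{equation*}
 G(0,s)=0,\qquad|\partial_tG|\le C,\qquad|\partial_tG-\chi|\le C(|s-\chi|+\delta|t|),\qquad|\partial_sG|\le C|t| .
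\end{equation*}
Since $\tilde f$ and $\nabla f$ are bounded, every $C^1$ function $s$ therefore satisfies, almost everywhere,
\begin{align*}
 |G(\tilde f,s)-\chi f|&\le C\big(\delta+|\tilde f|\,|s-\chi|\big),\\
 |\nabla[G(\tilde f,s)]-\chi\nabla f|&\le C\big(\delta+|\nabla(\tilde f-f)|+|s-\chi|+|\tilde f|\,|\nabla s|\big).
\end{align*}
The choice $s=\chi=1$ gives the first claim. For the second, take $s=S_k(\ell/\delta)$ and $\chi=H(\ell)$.
Then $\nabla(\chi f)=\chi\nabla f$, because $f$ vanishes on $\{\ell=0\}$. With
$\omega=(1+|\ell|/\delta)^{-1}$, the hypothesis and \eqref{eqn:step} give
\begin{equation*}
 |\tilde f|\le C\delta/\omega,\qquad|s-\chi|\le C\omega^3,\qquad|\nabla s|\le C\omega^3/\delta .
\end{equation*}
Hence $|\tilde f|\,|s-\chi|\le C\delta$ and $|s-\chi|+|\tilde f|\,|\nabla s|\le C\omega^2$. Integration
in the direction of $\nabla\ell$ shows that $\int_Q\omega^2\,\d x\le C\delta$.
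\end{proof}

\begin{proposition}\label{prop:approx}
Let $L\ge q+d+1$. For every integer $N\ge1$ there is $\bar u\in\cN(L,CN^d,CN^{2d+4})$ with
$\|\bar u-u^*\|_{W^{1,1}(\Omega)}\le C/N$.
\end{proposition}
\begin{proof}
Increasing $q$, we may assume $L=q+d+1$. It suffices to approximate the function $v$ of Lemma \ref{lem:fem}.

\emph{Step 1: a recursion for $v$.} For $z\in Z$, write $y=x-z$ and $y_{d+1}=z_{d+1}=0$. For
$1\le j<i\le d+1$, let $m^z_{j,i}=\max(0,\min(y_1,\dots,y_j)-y_i)$, so that $m^z_{d,d+1}=m(\cdot-z)$.
Distinguishing the cases $y_j\le y_i$ and $y_j>y_i$ gives
\begin{equation}\label{eqn:rec}
 m^z_{j,i}=H(y_j-y_i)f^z_{j,i},\qquad\text{where}\quad f^z_{1,i}=y_1-y_i,\quad
 f^z_{j,i}=m^z_{j-1,i}-m^z_{j-1,j}\quad(j\ge2).
\end{equation}
Here $|f^z_{j,i}|\le|y_j-y_i|$, since $\max(0,\cdot)$ is $1$-Lipschitz. At the last level $j=d$ we group
the terms with the same $z_d$. With $K=1+\sum_z|c_z|\le CN^{d+1}$,
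\begin{equation}\label{eqn:group}
 v=K\sum_{t\in h\mathbb Z\cap[-1,2]}H(x_d-t)F_t,\qquad
 F_t=\sum_{z:\,z_d=t}\frac{c_z}{K}f^z_{d,d+1},\qquad|F_t|\le|x_d-t| .
\end{equation}
All $f^z_{j,i}$ and $F_t$ are bounded in $W^{1,\infty}(Q)$, uniformly in $N$. So every product in
\eqref{eqn:rec} and \eqref{eqn:group} has the form $H(\ell)f$ of Lemma \ref{lem:gate}. Only $O(N)$ affine
functions $\ell$ occur. For each $j$ there are $O(N^j)$ distinct functions $m^z_{j,i}$, since they depend
on $z$ only through $z_1-z_i,\dots,z_j-z_i$.

\emph{Step 2: the network.} We say that a layer provides the affine combinations of its neurons. If it
provides $\tilde f$ and $s$, then three neurons of the next layer provide $P(s)$, and six provide
$G(\tilde f,s)$. We let each hidden layer $k$ provide all the steps $S_k(\ell/\delta)$, at a cost of $O(N)$
neurons, and add the following gates.
\begin{itemize}
 \item Layers $1,\dots,q$ carry the $d$ coordinates forward through $G(\cdot,1)$.
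 \item Layer $q+j$, for $1\le j<d$, has one gate for each distinct $m^z_{j,i}$, following \eqref{eqn:rec}.
 \item Layer $q+d$ has one gate for each product $H(x_d-t)F_t$ in \eqref{eqn:group}.
\end{itemize}
Up to a constant, the first argument of each gate is a linear combination of coordinates or of gates in the
previous layer, with coefficients of total modulus at most $2$. Such combinations preserve $\approx$.
Applying Lemma \ref{lem:gate} once per layer, we find that every gate is $\approx$ its target. Let $\bar u$
be $K$ times the sum of the gates in layer $q+d$, and take $\delta=N^{-d-3}$. Then
\begin{equation*}
 \|\bar u-v\|_{W^{1,1}(Q)}\le CKN\delta\le C/N .
\end{equation*}
The parameters are $O(1/\delta)$ in the hidden layers and $O(K/\delta)=O(N^{2d+4})$ in the output layer.
Since $d\le3$, all layers have width $O(N)$, except that layer $q+d-1$ has width $O(N^{d-1})$. The fully
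connected network thus has $O(N^d)$ parameters.
\end{proof}

\subsection{Statistical error}
Let $N_\theta\ge d$ be an integer, $L\ge2$, $R\ge1$ and $\Lambda=RN_\theta$. Padding with zeros, we
realize all of $\cN$ in the single architecture whose hidden layers have width $N_\theta$. Its
parameters range over $\Theta=[-R,R]^p$, where $p\le2LN_\theta^2$. The Lipschitz constant in $\theta$ will
enter only through its logarithm, so a rough bound is enough.

\begin{lemma}\label{lem:lip}
Let $\theta,\tilde\theta\in\Theta$ and $\|\theta-\tilde\theta\|_{\ell^\infty}\le r$. Then, on $\overline Q$,
\begin{equation*}
 |u_\theta|\le C\Lambda,\qquad|\nabla u_\theta|\le C\Lambda^L,\qquad
 |u_\theta-u_{\tilde\theta}|+|\nabla u_\theta-\nabla u_{\tilde\theta}|\le C\Lambda^{2L}r .
\end{equation*}
\end{lemma}
\begin{proof}
In the maximum norm and its induced matrix norm, $\|W^{(k)}\|\le\Lambda$ and
$\|W^{(k)}-\tilde W^{(k)}\|\le\Lambda r$. Since $\rho$ is bounded and Lipschitz, \eqref{eqn:net} gives
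$|u_\theta|\le C\Lambda$, $\|\zeta^{(1)}-\tilde\zeta^{(1)}\|\le2\Lambda r$ and
$\|\zeta^{(k+1)}-\tilde\zeta^{(k+1)}\|\le C\Lambda(r+\|\zeta^{(k)}-\tilde\zeta^{(k)}\|)$. Hence
$\|\zeta^{(k)}-\tilde\zeta^{(k)}\|\le C\Lambda^Lr$ for all $k\le L$. By the chain rule,
\begin{equation*}
 (\nabla u_\theta)^\top=W^{(L)}\operatorname{diag}\big(\rho'(\zeta^{(L-1)})\big)W^{(L-1)}\cdots
 \operatorname{diag}\big(\rho'(\zeta^{(1)})\big)W^{(1)} .
\end{equation*}
Of these factors, $L$ have norm at most $\Lambda$ and the others have norm at most $C$. Each changes by at
most $C\Lambda^Lr$ when $\theta$ is replaced by $\tilde\theta$. Replacing them one at a time completes the proof.
\end{proof}

The only probabilistic input is the following inequality; cf.\ \cite{Maurer}.

\begin{lemma}\label{lem:finite}
Let $\mathcal F$ be a finite set of measurable functions with values in $[0,M]$, and let $V_1,\dots,V_n$ be
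independent and identically distributed. Then $\Delta_f=(1-\eta)\E f(V_1)-\frac1n\sum_{i=1}^nf(V_i)$ satisfies
\begin{equation*}
 \E\max_{f\in\mathcal F}\Delta_f\le\frac{M\log|\mathcal F|}{2\eta n}.
\end{equation*}
\end{lemma}
\begin{proof}
With $\lambda=2\eta/M$, we have $e^{-\lambda f}\le1-\lambda f+\frac12\lambda^2f^2\le1-\lambda(1-\eta)f$.
Thus $\E e^{-\lambda f(V_1)}\le e^{-\lambda(1-\eta)\E f(V_1)}$, and $\E e^{n\lambda\Delta_f}\le1$ by
independence. Jensen's inequality gives
$\exp(n\lambda\,\E\max_f\Delta_f)\le\sum_f\E e^{n\lambda\Delta_f}\le|\mathcal F|$.
\end{proof}

\begin{proposition}\label{prop:stat}
We have $\cE_{stat}\le C\gamma\eta$, provided that
\begin{equation}\label{eqn:n}
 n_1\ge\eta^{-2}\Lambda^LN_\theta^2\log(\Lambda/\eta)\qquad\text{and}\qquad
 n_2\ge\eta^{-2}\Lambda N_\theta^2\log(\Lambda/\eta).
\end{equation}
\end{proposition}
\begin{proof}
Let $r=\eta\Lambda^{-2L}$. Choose a grid $\Theta'\subset\Theta$ of at most $(2R/r)^p$ points that comes
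within $\ell^\infty$ distance $r$ of every point of $\Theta$. Then
$\log|\Theta'|\le CN_\theta^2\log(\Lambda/\eta)$. By Lemma \ref{lem:lip}, rounding $\theta$ to the grid changes
$\cL(u_\theta)$ and $\widehat\cL(u_\theta)$ by at most $C\gamma\eta$. So it suffices to bound the expected
maximum over $\Theta'$, which we do for each term of the loss.

For the interior term, apply Lemma \ref{lem:finite} to the functions $a|\nabla u_\theta|$ with
$M=C\Lambda^L$. By \eqref{eqn:n}, the contribution is at most $C\eta$. For the boundary term, let
$M_0=C\Lambda$ be the bound on $|u_\theta|$ and put $g_0=\max(0,|g|-M_0)$. Then
$0\le|u_\theta-g|-g_0\le2M_0$, so by Lemma \ref{lem:finite} and \eqref{eqn:n} the functions
$a(|u_\theta-g|-g_0)$ contribute at most $C\gamma\eta$. The remainder $ag_0$ does not depend on $\theta$,
and contributes $-\gamma\eta\int_{\partial\Omega}ag_0\,\d s\le0$.
\end{proof}

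We can now prove the theorem of Jin, Li and Lu. The bound is in expectation, as are the statistical
estimates from which it is derived in \cite{JLL}. Their two cases correspond to $\kappa=1/(1-\mu)$,
$\mu\in(0,1)$, for exponential PU-admissible $\rho$, and to $\kappa=1$ for polynomial PU-admissible $\rho$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Fix $\kappa\ge1$ and a depth $L=c_1\log(d+2)\ge q+d+1$. There are constants
$c_2,c_3,c_4$ such that, for every $\epsilon\in(0,1]$, training the class
\begin{equation*}
 \cN\big(c_1\log(d+2),\ c_2\epsilon^{-\kappa d},\ c_3\epsilon^{-\kappa(4+6d)}\big)
\end{equation*}
with
\begin{equation}\label{eqn:samples}
 n_1\ge c_4\,\epsilon^{-2-\kappa(L(4+7d)+2d)}\log(2/\epsilon),\qquad
 n_2\ge c_4\,\epsilon^{-2-\kappa(4+9d)}\log(2/\epsilon)
\end{equation}
points gives
\begin{equation*}
 \E\cL(\uA)-\cL(u^*)\le\gamma\epsilon+2\cE_{opt}.
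\end{equation*}
In particular, if the network is well trained, i.e., $\cE_{opt}\le\gamma\epsilon$, then the generalization
error is at most $3\gamma\epsilon$ for the sample sizes of \cite[Theorem 3.2]{JLL},
\begin{equation*}
 n_1=O\big(\epsilon^{-2-2\kappa c_1(4+7d)\log(d+2)-\epsilon'}\big),\qquad
 n_2=O\big(\epsilon^{-2-\kappa(8+15d)-\epsilon'}\big),\qquad\epsilon'>0 .
\end{equation*}
\end{theorem}
\begin{proof}
Let $\eta=c\epsilon$ with $c\in(0,\frac12]$, and let $\bar u$ be the network of Proposition
\ref{prop:approx} with $N=\lceil1/\eta\rceil$. Since $2d+4\le\kappa(4+6d)$, it belongs to the stated class
once $c_2$ and $c_3$ are large in terms of $c$. For this class
$\Lambda\le c_2c_3\epsilon^{-\kappa(4+7d)}$, so \eqref{eqn:samples} implies \eqref{eqn:n} once $c_4$ is large.
Lemma \ref{lem:decom} and Propositions \ref{prop:approx} and \ref{prop:stat} give
\begin{equation*}
 \E\cL(\uA)-\cL(u^*)\le Cc\gamma\epsilon+2\cE_{opt},
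\end{equation*}
with $C$ independent of $c,c_2,c_3,c_4$. Take $c=\min(\frac12,1/C)$. The last assertion follows from
$L(4+7d)+2d<2L(4+7d)$ and $4+9d<8+15d$.
\end{proof}

\begin{remark}
The depth threshold depends on $\rho$ only through $D$. For exponential tails, as with $\tanh$ and the
logistic function, one may take $q=2$ and $L=d+3$. The theorem also holds for any subclass containing
$\bar u$, such as the one given by its fixed architecture.
\end{remark}

\begin{remark}
In \cite{JLL}, $N_\theta$ denotes the total number of parameters in the definition of $\cN$, and the number
of nonzero parameters in the approximation theorem. We have used the first convention. Under the second,
the same proof works, and it does so in every dimension $d\ge2$, with $c_1$ depending on $d$. Indeed, in
Proposition \ref{prop:approx} the last hidden layer has $O(N)\cdot O(N^{d-1})$ weights, and each of the
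$O(N^{d-1})$ earlier neurons has $O(1)$ nonzero ones. In Proposition \ref{prop:stat}, the hidden widths
are at most $N_\theta$ once the neurons with no nonzero outgoing weight have been deleted.
\end{remark}

\section{Conclusion}
The generalization bound of \cite{JLL} follows from linear interpolation, one estimate for a gate, and one
exponential moment. This route also gives smaller sample sizes, allows unbounded boundary data, and
avoids the local $C^3$ condition on $\rho$ in the approximation theorem used there. As in \cite{JLL}, the
optimization error is assumed small, and the estimate concerns the loss. Bounds for a specific optimizer,
or for the reconstructed conductivity, would require further arguments.

\end{document}
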